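# Minimax Estimation of Sparse Matrix-Variate Autoregressive Models from a Bounded Number of Observations

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study the autoregression $Y_t=AY_{t-1}B'+E_t$ for $p_1\times p_2$ matrices, where $A$ and $B$ have $s_1$ and $s_2$ nonzero entries in unknown positions. The model is stable, the noise is sub-Gaussian with an unknown well-conditioned covariance, and the coefficient matrices have stable rank proportional to their size. We show that the minimax squared Frobenius risk for $B\otimes A$ is of order $\{s_1\log(ep_1^2/s_1)+s_2\log(ep_2^2/s_2)\}/T$, capped at the risk of the zero estimator. A polynomial-time estimator attains this risk once $T\tau^2$ exceeds a constant, where $\tau$ is the root mean square singular value of $B\otimes A$. At a fixed signal level, a bounded number of observations therefore suffices, for every sparsity level and every ratio $p_1/p_2$. A lower bound for low-degree polynomials indicates that the condition on $T\tau^2$ is nearly necessary for efficient methods.

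*Key words and phrases:* Matrix Time Series, High-dimension, Lasso, Minimax Rate, Low-Degree Polynomials

## 1. Introduction

Panels of economic indicators and measurements on spatial grids are naturally recorded as sequences of matrices. The matrix-variate autoregressive (MAR) model of Chen, Xiao and Yang (2021) describes such data with one coefficient matrix for the rows and one for the columns. Their theory keeps the dimensions fixed. When the dimensions are large, one observation already contains $p_1p_2$ numbers, which can far exceed the number of nonzero coefficients. This suggests that a very short series may be enough.

Jiang, Shen, Li and Gao (2024) introduced banded and Lasso versions of iterated least squares for growing dimensions. Take $p_1\ge p_2$. Their initial estimator has squared error $O_p(p_1^2p_2/T)$, and their banded estimator inherits this bound (Proposition 1 and Theorem 3.1 there). Their Lasso estimator has squared error $O_p(s_0p_1^2p_2/T)$ at sparsity $s_0$ (Theorem 3.3 there). These bounds give consistency only if $T\gg p_1^2p_2$.

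The closest later work is Xu, Sarkar, Khare and Michailidis (2026), who obtain oracle rates for penalized alternating least squares with Gaussian noise of separable covariance. They start from a Lasso fit of the vectorized model. With $k_i=s_i/p_i$ nonzero entries per row and the usual penalty level, their Proposition 3.1 requires $T\gtrsim k_1k_2\log p_1$. They also assume restricted strong convexity, incoherence, and a bounded spectral norm for the sample covariance of $\mathrm{vec}(Y_t)$. That matrix has rank at most $T$ and trace of order $p_1p_2$, so a fixed bound on its norm needs $T\gtrsim p_1p_2$. For related banded models, see Guo, Wang and Yao (2016) and Dou, He, Tiwari and Yao (2025).

This paper makes three contributions. First, we give a polynomial-time estimator whose sample size requirement involves neither the dimensions nor the sparsity. It needs no separability or incoherence, and no assumption on sample quantities. Banded and dense coefficients are special cases. Second, we determine the minimax risk for every $T\ge1$, including its logarithmic factors, and show that the estimator attains it whenever that requirement holds. Finally, we show that low-degree polynomials fail slightly below the requirement, even where consistent estimation is possible.

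The main difficulty is initialization. We write $B$ as a quotient of two matrices, and locate each in a space of bounded dimension using differenced Gram matrices of the observations. This works even when the data are too few to estimate $A$.

Several ingredients are borrowed. The rearrangement of Kronecker products is due to Van Loan and Pitsianis (1993). Estimating the short side of an unbalanced matrix from a debiased Gram matrix is familiar from tensor completion (Montanari and Sun, 2018). Our trace argument follows Pisier (2014), whose method Franks et al. (2021) applied to the matrix normal model. Part of our penalty is the exclusive Lasso of Zhou, Jin and Hoi (2010). The hard instance is a time series version of graph matching, for which low-degree bounds were given by Ding, Du and Li (2023) and Even and Ganassali (2025).

Section 2 describes the model and the algorithms, Section 3 states the results, and Section 4 concludes. The proofs follow in the Supplementary Material. We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\langle U,V\rangle=\mathrm{tr}(U'V)$. For a matrix $X$ with rows $x_j$, put $|X|_1=\sum_j\|x_j\|_1$ and $|X|_{1,2}^2=\sum_j\|x_j\|_1^2$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\kappa$ and $\delta$ in Section 3.1, and may change from line to line.

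## 2. Model and Methodology

### 2.1 Setting

We observe $Y_0,\dots,Y_T\in\mathbb R^{p_1\times p_2}$ from
$$Y_t=AY_{t-1}B'+E_t. \tag{2.1}$$
Transposing if necessary, assume $p_1\ge p_2\ge2$. Put
$$N=p_1p_2,\quad y_t=\mathrm{vec}(Y_t),\quad \Gamma=\mathbb E y_ty_t',\quad \Phi=B\otimes A,\quad \tau=\|\Phi\|_F/\sqrt N .$$
Only $\Phi$ is identified. We normalize $\|B\|_F^2=p_2$, so that $\|A\|_F^2=\tau^2p_1$.

The algorithms use the constant $\kappa$ of Section 3.1 and $\gamma=\kappa^3/(1-\delta^2)$. They also use a small constant $\epsilon$ and a large constant $\lambda$.

### 2.2 Initial Estimation

For $h=0,1$, define
$$M_h=\mathbb E(Y_{t-h}\otimes Y_t),\qquad K_h=M_h'M_h/N,\qquad W=\mathbb E(Y_t'A'AY_t)/\|A\|_F^2 .$$
Since $M_h'\mathrm{vec}(U)=\mathrm{vec}\,\mathbb E(Y_t'UY_{t-h})$, model (2.1) gives
$$\mathrm{vec}(W)=\frac{M_0'\mathrm{vec}(A'A)}{\|A\|_F^2},\qquad \mathrm{vec}(BW)=\frac{M_1'\mathrm{vec}(A)}{\|A\|_F^2}. \tag{2.2}$$
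We shall see that $W$ is well conditioned, and that $W$ and $BW$ lie near the spans of a bounded number of leading eigenvectors of $K_0$ and $K_1$. The identity $B=(BW)W^{-1}$ then leaves a bounded number of candidates for $B$.

Let $n=\lfloor T/7\rfloor$, and estimate $K_h$ by
$$\widehat K_h=\frac1{2n^2N}\sum_{u=1}^{n}\sum_{t=2n+1}^{3n}\Lambda_{u-h,t-h}\otimes\Lambda_{u,t},\qquad \Lambda_{u,t}=Y_u'Y_t-Y_{u+4n}'Y_{t+4n}. \tag{2.3}$$
The differencing matters. For bounded $T$, the mean of $Y_u'Y_t$ can have norm of order $p_1$, while its informative fluctuation has order $\sqrt{p_1p_2}$.

**Algorithm 1** (Candidates for $B$).

1. Compute $\widehat K_0$, $\widehat K_1$ and $\widehat\tau=\gamma(2\|\widehat K_1\|_2)^{1/2}$.
2. Let $\mathcal S_h$ be the span of the leading $\min(\lceil\epsilon^{-2}\rceil,p_2^2)$ right singular vectors of $\widehat K_h$, viewed as $p_2\times p_2$ matrices. Take a grid $\mathcal N_h$ that is an $\epsilon\sqrt{p_2}$-net of $\{X\in\mathcal S_h:\|X\|_F\le\gamma\sqrt{p_2}\}$.
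3. For each $(X_0,X_1)\in\mathcal N_0\times\mathcal N_1$, minimize $\|X_1-VX_0\|_F$ over $\|V\|_2\le\kappa$. If $V\ne0$, rescale it to $\|V\|_F^2=p_2$, and keep it if then $\|V\|_2\le2\kappa$.
4. Let $\mathcal L$ consist of the matrices kept, together with $I_{p_2}$.

The size of $\mathcal L$ is bounded in terms of $\epsilon$ and $\gamma$ alone.

### 2.3 Estimation with Sparse Coefficient Matrices

Let $m_1=Tp_2$ and $m_2=Tp_1$. Given tuning parameters $\ell_1,\ell_2\ge1$, define
$$L(U,V)=\frac1T\sum_{t=1}^T\|Y_t-UY_{t-1}V'\|_F^2,\qquad J_i(X)=\frac{\sqrt{m_i\ell_i}\,|X|_1+\ell_i|X|_{1,2}^2}{T}.$$
Put $J(U,V)=J_1(U)+J_2(\widehat\tau V)$ and $F=L+\lambda J$.

**Algorithm 2** (Iterated Lasso).

1. Let $\mathcal U=\{U:\|U\|_2\le\kappa\widehat\tau\}$. Let $(\widehat A^{(0)},\widehat B^{(0)})$ minimize $L(U,V)+\lambda J_1(U)$ over $\mathcal U\times\mathcal L$.
2. Let $\mathcal V=\{V:\|V\|_2\le2\kappa,\ \langle V,\widehat B^{(0)}\rangle=p_2\}$. For $i=1,2,\dots$:
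   - (a) let $\widehat B^{(i)}$ minimize $F(\widehat A^{(i-1)},\cdot)$ over $\mathcal V$;
   - (b) let $\widehat A^{(i)}$ minimize $F(\cdot,\widehat B^{(i)})$ over $\mathcal U$.

Write $\widehat\Phi^{(i)}=\widehat B^{(i)}\otimes\widehat A^{(i)}$. Step 1 solves one convex program for each candidate, and each later update is a convex program.

## 3. Theoretical Properties

### 3.1 Regular Conditions

Fix $\kappa\ge2$ and $\delta\in(0,1)$.

- **A1.** $\mathrm{vec}(E_t)=\Sigma^{1/2}\xi_t$, where the eigenvalues of $\Sigma$ lie in $[\kappa^{-1},\kappa]$. The coordinates $\xi_{tj}$ are independent over $t$ and $j$, with mean 0, variance 1 and $\mathbb E\exp(\xi_{tj}^2/\kappa^2)\le2$.
- **A2.** $\|A^k\|_2\|B^k\|_2\le\kappa\delta^k$ for $k\ge1$, and $y_t=\sum_{k\ge0}\Phi^k\mathrm{vec}(E_{t-k})$.
- **A3.** $0<\|\Phi\|_2\le\kappa\tau$.
- **A4.** $A$ and $B$ have at most $s_1$ and $s_2$ nonzero entries, where $p_i\le s_i\le p_i^2$.

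In A1, $\Sigma$ is unknown and need not be separable or sparse. The condition is stronger than the tail condition of Jiang et al. (2024), but we need neither their mixing assumption nor their restricted eigenvalue assumption. Condition A2 corresponds to their A6.

Condition A3 says that both stable ranks are proportional to the dimensions. It holds, for a suitable $\kappa$, whenever $A$ and $B$ have bounded condition numbers, and it also allows singular matrices. It is part of Assumption 2 of Xu et al. (2026). It forces at least $p_i/\kappa^2$ nonzero entries, so $s_i\ge p_i$ is no further restriction up to constants.

These conditions imply
$$\tau\le\kappa,\qquad\|A\|_2\le\kappa\tau,\qquad\|B\|_2\le\kappa,$$
and the eigenvalues of $\Gamma$ lie in $[\gamma^{-1},\gamma]$. So do those of $W$, because $v'Wv=\mathbb E\|AY_tv\|_2^2/\|A\|_F^2$.

### 3.2 Finite-Sample Properties

We begin with the initial estimation, which does not use sparsity.

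**Proposition 1.** *Let A1–A3 hold, with $T\ge7$ and $T\tau^2\ge1$.*

*(i) For $h=0,1$ and $q=4p_2$,*
$$(\mathbb E\|\widehat K_h-K_h\|_2^q)^{1/q}\le C\tau^{2h}(T\tau^2)^{-1/2}.$$

*(ii) Let $\epsilon\le c$. On the event $\Omega=\{\|\widehat K_h-K_h\|_2\le\epsilon^2\tau^{2h},\ h=0,1\}$, we have $\tau\le\widehat\tau\le2\gamma^2\tau$, and some $V_*\in\mathcal L$ satisfies $\|V_*-B\|_F\le C\epsilon\sqrt{p_2}$.*

The main result bounds the risk of Algorithm 2.

**Theorem 3.1.** *There are constants $\lambda,\epsilon,C_0,C,c$, depending only on $\kappa$ and $\delta$, with the following property. Let A1–A4 hold, let $\ell_j\ge\log(ep_j^2/s_j)$ for $j=1,2$, and put $d=s_1\ell_1+s_2\ell_2$. If $T\tau^2\ge C_0$, then for every $i\ge1$,*
$$\mathbb E\|\widehat\Phi^{(i)}-\Phi\|_F^2\le C\min\Big\{\frac dT,\ \tau^2N\Big\}+Ce^{-ci}\tau^2N .$$

**Remark 3.1.** (i) After $c^{-1}\log(TN)$ iterations the last term is absorbed by the first. The convex programs need only be solved approximately (Section S4), so the estimator is computable in polynomial time.

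(ii) The choice $\ell_j=\log(ep_j)$ requires no knowledge of $s_1$, $s_2$, $\tau$ or $\Sigma$ beyond the constants $\kappa$ and $\delta$. It changes the order of $d$ only when some $s_j=p_j^{2-o(1)}$.

(iii) Jiang et al. (2024) normalize $\|A\|_F=1$. Rescale the true and the estimated pairs in this way, and align their signs. Inequality (S.2) below gives
$$\mathbb E\|\widehat A-A\|_F^2\le\frac{Cd}{T\tau^2p_1p_2},\qquad \mathbb E\|\widehat B-B\|_F^2\le\frac{Cd}{T}.$$
For $s_1\asymp s_2\asymp s_0$ and fixed $\tau$, both bounds improve on the squared error $s_0p_1^2p_2/T$ of their Theorem 3.3 by a factor of order at least $p_1^2p_2/\log p_1$. For fixed bandwidths, $d\asymp p_1\log p_1$ replaces the factor $p_1^2p_2$ inherited by their Theorem 3.1, and the order of the rows and columns need not be known.

We next show that the rate cannot be improved. Let $\mathcal P_\tau$ be the class of models satisfying A1–A4 with a given $\tau$, and put
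$$d_*=s_1\log(ep_1^2/s_1)+s_2\log(ep_2^2/s_2).$$

**Theorem 3.2.** *For all $T\ge1$ and $0<\tau\le\delta/2$,*
$$\inf_{\widetilde\Phi}\sup_{\mathcal P_\tau}\mathbb E\|\widetilde\Phi-\Phi\|_F^2\asymp\min\{d_*/T,\ \tau^2N\}.$$
*The lower bound holds even for Gaussian noise with $\Sigma=I$.*

**Remark 3.2.** Fix $\tau\le\delta/2$ and a sample size $T\ge C_0/\tau^2$, and let the dimensions grow with $k_i=s_i/p_i$. Take $\ell_i=\log(ep_i/k_i)$. The relative error of Algorithm 2 tends to zero if
$$k_1\log(ep_1/k_1)=o(p_2)\quad\text{and}\quad k_2\log(ep_2/k_2)=o(p_1).$$
Otherwise no estimator is uniformly consistent in relative error. For example, when $p_1=p_2^2$ and $k_1=k_2=\sqrt{p_2}$, a fixed $T$ suffices, whereas the bounds of Jiang et al. (2024) need $T\gg p_2^5$.

When $T\tau^2<C_0$, the upper bound in Theorem 3.2 uses a nonconvex global minimization. The last result gives evidence that a computational difficulty is unavoidable.

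Under $\mathbb P_0$, let all entries of $Y_0,\dots,Y_T$ be independent standard normal. Under $\mathbb P_1$, draw independent uniform permutation matrices $\Pi_1,\Pi_2$. Then generate the stationary Gaussian model with $A=\tau\Pi_1$, $B=\Pi_2$ and $\Sigma=(1-\tau^2)I$. For $\tau\le\delta/2$, these models belong to $\mathcal P_\tau$ with $s_i=p_i$.

**Theorem 3.3.** *There is an absolute constant $C$ such that, if $D\geq1$ is an integer and $CD^2T\tau^2\le1$, every polynomial $f$ of degree at most $D$ in the data satisfies*
$$(\mathbb E_1f-\mathbb E_0f)^2\le CD^2T\tau^2\,\mathrm{Var}_0(f).$$

**Remark 3.3.** By Theorem 3.2, these models can be estimated consistently once $T\tau^2\gg(\log p_1)/p_2$. Yet polynomials of logarithmic degree cannot separate them from white noise when $T\tau^2\ll\log^{-2}(NT)$. Such a testing bound is customary evidence of computational hardness. It is not an unconditional lower bound on running time.

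## 4. Conclusion

Under A1–A4, sparse MAR models can be estimated at the minimax rate in polynomial time from a series whose length depends only on the signal level and on $\kappa$ and $\delta$. The results are theoretical. The candidate list has bounded size, but the bound grows at least exponentially in $\epsilon^{-2}$, and we make no claim about numerical performance. Heavier tails, coefficient matrices of small stable rank, and exact support or bandwidth recovery are not treated.

## Supplementary Material

### S1. Preliminaries

The symbols $g,\tilde g,G,H$, with or without indices or tildes, denote independent arrays of standard normal variables. For a random matrix, write $\|X\|_{(q)}=(\mathbb E\|X\|_2^q)^{1/q}$. We use four standard facts.

**(F1)** Sudakov–Fernique inequality (Adler and Taylor, 2007, Theorem 2.2.3). Suppose two bounded Gaussian processes have the same mean function, and the increments of the first have variances no larger than those of the second. Then the expected supremum of the first is at most that of the second.

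**(F2)** Matrix deviation inequality (Vershynin, 2018, Theorem 9.1.1). For $G$ of size $p\times m$ and bounded $\mathcal T\subset\mathbb R^p$,
$$\mathbb E\sup_{x\in\mathcal T}\big|\|G'x\|_2-\sqrt m\|x\|_2\big|\le C\,\mathbb E\sup_{x\in\mathcal T}|g'x|.$$

**(F3)** A 1-Lipschitz function of $g$ is within $C\sqrt q$ of its median in $L^q$. Also $\|G\|_{(q)}\le C\sqrt{p+m+q}$ for $G$ of size $p\times m$.

**(F4)** Grothendieck factorization (Pisier, 2012, Section 2). If $x'Xz\le M$ for all sign vectors $x,z$, there are probability vectors $\mu,\nu$ such that, for all real $x,z$,
$$|x'Xz|\le2M\Big(\sum_j\mu_jx_j^2\Big)^{1/2}\Big(\sum_j\nu_jz_j^2\Big)^{1/2}.$$

If $X$ is fixed and $G$ has $k$ columns, then $\|XG\|_F^2$ is a sum of $\chi_k^2$ variables with weights adding to $\|X\|_F^2$. By Minkowski's inequality,
$$(\mathbb E\|XG\|_F^q)^{1/q}\le C\sqrt{k+q}\,\|X\|_F\qquad(q\ge2). \tag{S.1}$$

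Next, if $\|V\|_F=\|B\|_F$ and $\langle V,B\rangle\ge0$, then $\Delta=V\otimes U-B\otimes A$ satisfies
$$\|B\|_F^2\|U-A\|_F^2+\|A\|_F^2\|V-B\|_F^2\le8\|\Delta\|_F^2. \tag{S.2}$$
Indeed, projecting the first Kronecker factor orthogonally to $V$ gives $\|A\|_F\|V-B\|_F\le\sqrt2\|\Delta\|_F$. The identity $\Delta=V\otimes(U-A)+(V-B)\otimes A$ then gives $\|B\|_F\|U-A\|_F\le(1+\sqrt2)\|\Delta\|_F$. The roles of the two factors can be exchanged.

Write $X\preceq Y$ if $\mathbb E\phi(X)\le\mathbb E\phi(Y)$ for every nonnegative convex $\phi$. The following lemma combines standard symmetrization and decoupling arguments (Vershynin, 2018, Chapter 6).

**Lemma S1.** *Let $x=\Psi\xi$ be a finite-dimensional vector, where $\xi$ has countably many coordinates as in A1 and $\|\Psi\|_2\le\psi$. Then*
$$x\preceq C\psi g,\qquad xx'-\mathbb Exx'\preceq C\psi^2g\tilde g'.$$

*Proof.* By Fatou's lemma we may assume that $\xi$ is finite-dimensional.

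Let $(X,Y)$ be $(\xi_j,g_j)$ or $(\xi_j^2-1,g_j\tilde g_j)$, and let $\tilde X$ be an independent copy of $X$. With $a=2$ or $a=1$ respectively,
$$\mathbb P(|X-\tilde X|>t)\le Ce^{-ct^a},\qquad\mathbb P(|Y|>t)\ge ce^{-Ct^a}.$$
Hence $|X-\tilde X|$ is stochastically smaller than $C(|Y|+\mathbb E|Y|)$ for a large $C$. With an independent random sign $\sigma$,
$$X\preceq\sigma|X-\tilde X|\preceq C\sigma(|Y|+\mathbb E|Y|)\preceq2CY.$$
Replacing one coordinate at a time gives $\xi\preceq Cg$ and $\mathrm{diag}(\xi_j^2-1)\preceq C\,\mathrm{diag}(g_j\tilde g_j)$. Averaging $Sg\tilde g'S$ over diagonal sign matrices $S$ shows that $\mathrm{diag}(g_j\tilde g_j)\preceq g\tilde g'$.

The off-diagonal part of $\xi\xi'$ is the average of $4\xi_I\xi_{I^c}'$ over all subsets $I$, where $\xi_I$ has the coordinates outside $I$ set to zero. For an independent copy $\tilde\xi$, the matrix $\xi_I\xi_{I^c}'$ has the law of $\mathbb E(\xi\tilde\xi'\mid\xi_I,\tilde\xi_{I^c})$. So the off-diagonal part is $\preceq4\xi\tilde\xi'\preceq Cg\tilde g'$.

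By convexity the two parts combine to give $\xi\xi'-I\preceq Cg\tilde g'$. Finally, $\Psi g$ is dominated by $\psi$ times a standard normal vector, as one sees by adding an independent Gaussian vector with covariance $\psi^2I-\Psi\Psi'$. Apply this to $g$ and $\tilde g$ in turn. ∎

### S2. Proof of Proposition 1

*Step 1: a Gaussian bound.* In Steps 1–3, Gaussian matrices have size $p_1\times p_2$. Given $H$, the matrix $G'H$ has the law of a $p_2\times p_2$ Gaussian matrix times $(H'H)^{1/2}$. By (F3),
$$\|G'H\|_{(2q)}\le C\sqrt N. \tag{S.3}$$
For $\alpha=(u,t)\in\{1,\dots,n\}^2$, put $X_\alpha=G_u'\tilde G_t$ and $Z_\alpha=H_u'\tilde H_t$. We claim that $S=\sum_\alpha X_\alpha\otimes Z_\alpha$ satisfies
$$\|S\|_{(q)}\le CnN. \tag{S.4}$$

To see this, expand
$$\mathbb E\,\mathrm{tr}(SS')^{q/2}=\sum_{\alpha_1,\dots,\alpha_q}\mathbb E\,\mathrm{tr}(X_{\alpha_1}X_{\alpha_2}'\cdots X_{\alpha_q}')\;\mathbb E\,\mathrm{tr}(Z_{\alpha_1}Z_{\alpha_2}'\cdots Z_{\alpha_q}').$$
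Each first factor is nonnegative, being the mean of a polynomial with nonnegative coefficients in independent standard normal variables. Each second factor is at most $p_2(C\sqrt N)^q$, by Hölder's inequality and (S.3).

The first factors add up to $\mathbb E\,\mathrm{tr}(XX')^{q/2}$, where $X=\sum_\alpha X_\alpha$ has the law of $nG'H$. Their sum is therefore at most $p_2(Cn\sqrt N)^q$. Since $p_2^{2/q}\le C$, this proves (S.4).

*Step 2: truncation.* Let $\bar y_t=\sum_{k<n}\Phi^k\mathrm{vec}(E_{t-k})$. Define $\bar Y_t$, $\bar\Lambda_{u,t}$ and $\bar M_h$ accordingly, and let $\bar K_h$ be the statistic (2.3) computed from $\bar Y_t$.

By A2, the sequences $y_t$, $\bar y_t$ and $\delta^{-n}(y_t-\bar y_t)$ are images of $\xi$ under operators of norm at most $C$. If $X_1,X_2$ are any two of the corresponding matrices, Lemma S1 and (S.3) give
$$\|X_1'X_2-\mathbb EX_1'X_2\|_{(2q)}\le C\sqrt N.$$
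The sequences are jointly second-order stationary, so all means cancel in the differences $\Lambda$ and $\bar\Lambda$. Thus
$$\|\Lambda_{u,t}\|_{(2q)}+\|\bar\Lambda_{u,t}\|_{(2q)}\le C\sqrt N,\qquad\|\Lambda_{u,t}-\bar\Lambda_{u,t}\|_{(2q)}\le C\delta^n\sqrt N,$$
and hence $\|\widehat K_h-\bar K_h\|_{(q)}\le C\delta^n$.

The entries of $M_h$ are those of $\mathbb Ey_ty_{t-h}'=\Phi^h\Gamma$. Truncation changes this $N\times N$ matrix by at most $C\delta^n$ in operator norm. Therefore
$$\|M_h\|_F\le\gamma\tau^h\sqrt N,\qquad\|\bar M_h-M_h\|_F\le C\delta^n\sqrt N. \tag{S.5}$$

*Step 3: independent blocks.* The four blocks of $\bar Y_t$ with times in $[0,n]$, $[2n,3n]$, $[4n,5n]$ and $[6n,7n]$ are independent. Expanding both differences writes $2N\bar K_h$ as four sums.

The two cross sums are linear in each of the four blocks. Apply the first part of Lemma S1 to each block. By (S.4), their $(q)$-norms are at most $CN/n$.

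Each of the other two sums equals $(\bar M_h+D_1)'(\bar M_h+D_2)$. Here $D_1,D_2$ are centered averages of $\bar Y_{t-h}\otimes\bar Y_t$ over two different blocks. They are independent, and Lemma S1 gives $D_j\preceq CD_0$, where $D_0=n^{-1}\sum_{t=1}^nG_t\otimes H_t$. By (S.4), $\|D_1'D_2\|_{(q)}\le CN/n$.

For a fixed $U$, we have $D_0'\mathrm{vec}(U)=n^{-1}\mathrm{vec}\sum_tH_t'UG_t$. Apply (S.1) first to the $G_t$ and then to the $H_t$. This bounds the $L^q$ norm of $\|D_0'\mathrm{vec}(U)\|_2$ by $Cp_2n^{-1/2}\|U\|_F$. Summing squares over the columns of $\bar M_h$, and using $p_2\le\sqrt N$, we get
$$\|D_j'\bar M_h\|_{(q)}\le Cp_2n^{-1/2}\|\bar M_h\|_F\le CNn^{-1/2}(\tau^h+\delta^n).$$
Together with Step 2, this gives
$$\|\widehat K_h-K_h\|_{(q)}\le C(n^{-1}+\tau^hn^{-1/2}).$$
Part (i) follows because $T\tau^2\ge1$ and $\tau\le\kappa$.

*Step 4: proof of (ii).* By (S.5), $\mathrm{tr}K_h\le\gamma^2\tau^{2h}$. By (2.2),
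$$\|K_1\|_2\ge\|A\|_F^2\|BW\|_F^2/N\ge\tau^2/\gamma^2.$$
The bounds on $\widehat\tau$ follow when $\epsilon^2\le1/(2\gamma^2)$.

Let $x\perp\mathcal S_h$ be a unit vector. The trace bound and Weyl's inequality for singular values give $\|\widehat K_hx\|_2\le(\gamma^2+1)\epsilon^2\tau^{2h}$. Hence
$$\|M_hx\|_2^2=Nx'K_hx\le(\gamma^2+2)\epsilon^2\tau^{2h}N.$$
Use this in (2.2), with $\|A'A\|_F\le\kappa\tau\|A\|_F$. It shows that $W$ and $BW$ are within $C\epsilon\sqrt{p_2}$ of $\mathcal S_0$ and $\mathcal S_1$, respectively. Both have Frobenius norm at most $\gamma\sqrt{p_2}$, so they are within $C\epsilon\sqrt{p_2}$ of some grid points $X_0$ and $X_1$.

The corresponding minimizer satisfies $\|X_1-VX_0\|_F\le\|X_1-BX_0\|_F\le C\epsilon\sqrt{p_2}$. Consequently
$$\|V-B\|_F\le\gamma\|(V-B)W\|_F\le C\epsilon\sqrt{p_2}.$$
Rescaling multiplies $V$ by $1+O(\epsilon)$, so the result is kept and obeys a bound of the same form. ∎

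### S3. A Uniform Bound for the Loss

**Lemma S2.** *Let $G,H$ have size $p\times m$, with $p\le s\le p^2$ and $\log(ep^2/s)\le\ell\le m$. Let $f(X)=X$ or $f(X)=X'X$, and fix $X_0$ with $\|X_0\|_2\le R$. Let $\Upsilon(X)$ be either $\sqrt{m\ell}|X|_1+\ell|X|_{1,2}^2$ or $p\sqrt m\|X\|_F$. For each $\eta>0$ there is $C'=C'(R,\eta)$ such that*
$$\mathbb E\sup_{\|X\|_2\le R}\big\{\langle GH',f(X_0+X)-f(X_0)\rangle-\eta m\|X\|_F^2-C'\Upsilon(X)\big\}\le C's .$$

*Proof.* Constants here may depend on $R$ and $\eta$. Take the first choice of $\Upsilon$. We treat the linear and quadratic terms in $X$ separately, dividing the subtracted quantities among them.

Each linear term is $\langle\Xi,X\rangle$, with $\Xi$ equal to $GH'$, $X_0GH'$ or $X_0HG'$. An entry of $\Xi$ has the law of a bounded multiple of $S_m=\sum_{j\le m}g_j\tilde g_j$. We have $\mathbb Ee^{\mu S_m}\le e^{m\mu^2}$ for $|\mu|\le1/2$. Taking $\mu=\frac12\sqrt{\ell/m}$ gives
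$$\mathbb E(|S_m|-3\sqrt{m\ell})_+^2\le16me^{-\ell}.$$
Maximizing entry by entry, the expected contribution of a linear term is at most
$$Cm^{-1}\sum_{j,k}\mathbb E(|\Xi_{jk}|-C\sqrt{m\ell})_+^2\le Cp^2e^{-\ell}\le Cs.$$

For the quadratic term, put $k=s/p\ge1$ and $\varphi(x)=\big|\|G'x\|_2-\sqrt m\|x\|_2\big|$. Note that
$$|g'x|\le2\sqrt\ell\|x\|_1+\|(|g|-2\sqrt\ell)_+\|_2\|x\|_2,\qquad\mathbb E\|(|g|-2\sqrt\ell)_+\|_2^2\le Cpe^{-\ell}\le Ck.$$
Apply (F2) to $\{x:\sqrt\ell\|x\|_1+\sqrt k\|x\|_2\le1\}$. By Markov's inequality and homogeneity, with probability at least $3/4$,
$$\varphi(x)\le C(\sqrt\ell\|x\|_1+\sqrt k\|x\|_2)\quad\text{for all }x.$$
The nonnegative variable $\zeta=\sup_{\|x\|_2\le1}\{\varphi(x)-C\sqrt\ell\|x\|_1\}$ is 1-Lipschitz in $G$ and has median at most $C\sqrt k$. By (F3), $\mathbb E\zeta^2\le Ck$. For every $x$,
$$\big|\|G'x\|_2^2-m\|x\|_2^2\big|\le2\sqrt m\|x\|_2\varphi(x)+\varphi(x)^2\le\tfrac\eta4m\|x\|_2^2+C\ell\|x\|_1^2+C\zeta^2\|x\|_2^2 .$$

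With $G_\pm=(G\pm H)/\sqrt2$ and $x_j$ the rows of $X$,
$$\langle GH',X'X\rangle=\tfrac12\sum_j\big(\|G_+'x_j\|_2^2-\|G_-'x_j\|_2^2\big).$$
Apply the preceding bound to $G_+$ and $G_-$, and sum over the rows. What remains after the subtraction is at most $C(\zeta_+^2+\zeta_-^2)pR^2$, which has mean at most $Cs$.

For the second choice of $\Upsilon$, the inner product is at most $C\|GH'\|_F\|X\|_F$. By (S.1), the $L^{2p}$ norm of $\|GH'\|_F$ is at most $r=Cp\sqrt m$. Hence
$$\mathbb E(\|GH'\|_F-2r)_+^2\le4r^24^{-p}\le Cm.$$
Maximizing over $\|X\|_F$ bounds the expected supremum by a constant. ∎

For a pair $(U,V)$, write $a=U-A$, $b=V-B$ and $\Delta=V\otimes U-\Phi$. Define
$$Q(U,V)=\mathrm{tr}(\Delta\Gamma\Delta'),\qquad\varrho(U,V)=p_2\|a\|_F^2+\tau^2p_1\|b\|_F^2,\qquad J_0(X)=\frac{p_2\sqrt{m_2}}T\|X\|_F .$$

**Lemma S3.** *Let A1–A4 hold and $\log(ep_i^2/s_i)\le\ell_i\le m_i$. For each $\eta>0$ there are a constant $C_\eta$ and a random variable $Z\ge0$, with $\mathbb EZ\le C_\eta d/T$, such that*
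$$|L(U,V)-L(A,B)-Q(U,V)|\le\eta\varrho(U,V)+C_\eta\big[J_1(a)+\min\{J_2(\tau b),J_0(\tau b)\}\big]+Z$$
*whenever $\|U\|_2\le2\kappa\gamma^2\tau$ and $\|V\|_2\le2\kappa$. The bound holds simultaneously with $(A,B)$ replaced by $(\alpha A,B/\alpha)$, for all $1/2\le|\alpha|\le1$.*

*Proof.* We prove the bound for $(A,B)$ on the larger set where $\|U\|_2\le4\kappa\gamma^2\tau$. The last assertion follows by applying it to $(U/\alpha,\alpha V)$ with $\eta/4$ in place of $\eta$.

Let $f_1(X)=X$, $f_2(X)=X'X$ and $\Xi_j=f_j(V)\otimes f_j(U)-f_j(B)\otimes f_j(A)$. Then
$$T\{L(U,V)-L(A,B)\}=\sum_t\big(y_{t-1}'\Xi_2y_{t-1}-2y_t'\Xi_1y_{t-1}\big),$$
and the mean of this expression is $TQ(U,V)$.

Define $TZ$ as the supremum of its absolute centered value minus the offset
$$T\eta\varrho+TC_\eta[J_1(a)+\min\{J_2(\tau b),J_0(\tau b)\}].$$
Both terms vanish at $(A,B)$. So $Z$ is a nonnegative convex function of $xx'-\mathbb Exx'$, where $x$ stacks $y_0,\dots,y_T$.

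We may treat $j=1,2$ separately, each with half of the offset. Since all suprema are nonnegative, we may also treat separately the two signs and the two terms of the minimum. By Lemma S1, it remains to bound the expected supremum, less the offset, of
$$C\sum_{t=1}^T\big\langle G_t,\ f_j(U)H_tf_j(V)'-f_j(A)H_tf_j(B)'\big\rangle .$$

Condition on the $H_t$. We have $\|f_j(V)\|_2\le C$ and $\|f_j(U)\|_2\le C\tau^j$. The variance of the increment between $(U,V)$ and $(\tilde U,\tilde V)$ is therefore at most
$$C\sum_t\|\{f_j(U)-f_j(\tilde U)\}H_t\|_F^2+C\sum_t\|H_t\{f_j(\tau V)-f_j(\tau\tilde V)\}'\|_F^2 .$$
By (F1), with minus the offset as the mean function, we may replace the process by
$$C\Big\langle\sum_tG_tH_t',\ f_j(U)-f_j(A)\Big\rangle+C\Big\langle\sum_t\tilde G_t'H_t,\ f_j(\tau V)-f_j(\tau B)\Big\rangle .$$

Because $T\varrho=m_1\|a\|_F^2+m_2\|\tau b\|_F^2$, the supremum now splits into two. Apply Lemma S2, with a smaller $\eta$, to $(p,m,X_0,X)=(p_1,m_1,A,a)$ and $(p_2,m_2,\tau B,\tau b)$. This gives $T\,\mathbb EZ\le C_\eta(s_1+s_2)\le C_\eta d$. ∎

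### S4. Proof of Theorem 3.1

Put $\theta=\|\Phi\|_F=\tau\sqrt N$. We choose constants in the order $\nu$ and $c_0$, then $\eta$, $\lambda$, $C_1$, $\epsilon$, and finally $C_0\ge\max(\epsilon^{-4},7\kappa^2)$. Constants denoted by $C$ do not depend on $\epsilon$.

The constraints give $\|\widehat\Phi^{(i)}\|_F\le2\kappa^2\widehat\tau\sqrt N$, and Proposition 1 gives $\mathbb E\widehat\tau^4\le C\tau^4$. Hence
$$\mathbb E\|\widehat\Phi^{(i)}-\Phi\|_F^4\le C\theta^4. \tag{S.6}$$
This proves the theorem if $d/T>\epsilon^4\theta^2$, so assume the contrary. For small $\epsilon$ we then have $p_i\ell_i\le d\le TN$, and Lemma S3 applies.

Let $\omega=Z+d/T$. In Steps 1–4 we work on the event $\Omega_1=\Omega\cap\{\omega\le\epsilon^4\theta^2\}$.

*Step 1: the selected candidate.* A matrix with at most $s$ nonzero entries satisfies
$$|X|_1\le\sqrt s\|X\|_F,\qquad|X|_{1,2}^2\le s\|X\|_2^2. \tag{S.7}$$
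Thus $J(A,B)\le C(\theta\sqrt{d/T}+d/T)\le C\epsilon^2\theta^2$. If $\|b\|_F\le2\sqrt{p_2}$, then also
$$J_0(\tau b)\le2\theta^2(T\tau^2)^{-1/2}\le2\epsilon^2\theta^2.$$
Compare the selected pair with $(A,V_*)$. Proposition 1(ii) and Lemma S3 give
$$L(\widehat A^{(0)},\widehat B^{(0)})-L(A,B)+\lambda J_1(\widehat A^{(0)})\le C\epsilon^2\theta^2 .$$

Change the signs of $A$ and $B$, if needed, so that $\langle\widehat B^{(0)},B\rangle\ge0$. By (S.2), $\varrho\le8\gamma Q$ at the selected pair. Bound the left side from below by Lemma S3, using $J_1(a)\le2J_1(U)+2J_1(A)$. If $\eta\le1/(16\gamma)$ and $\lambda\ge4C_\eta$, we obtain
$$\varrho(\widehat A^{(0)},\widehat B^{(0)})+J_1(\widehat A^{(0)})\le C\epsilon^2\theta^2. \tag{S.8}$$

In particular, $\alpha=\langle\widehat B^{(0)},B\rangle/p_2$ lies in $[1-C\epsilon^2,1]\subset[1/2,1]$. From now on replace $(A,B)$ by $(\alpha A,B/\alpha)$, which belongs to $\mathcal U\times\mathcal V$. Inequality (S.8) remains valid.

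*Step 2: descent of the population loss.* Let $(U,V)\in\mathcal U\times\mathcal V$. The linear map $V\otimes U\mapsto\langle V,\widehat B^{(0)}\rangle U$ has norm $\sqrt{p_2}$ and sends $\Delta$ to $p_2a$. Hence $\sqrt{p_2}\|a\|_F\le\|\Delta\|_F$. Since $\Delta=V\otimes a+b\otimes A$, it follows that
$$\varrho\asymp\|\Delta\|_F^2\asymp Q\quad\text{on }\mathcal U\times\mathcal V. \tag{S.9}$$

For $\nu\in(0,1)$, the pairs $(U-\nu a,V)$ and $(U,V-\nu b)$ are feasible. We have $V\otimes a+b\otimes U=\Delta+b\otimes a$ and $\|b\otimes a\|_F\le\varrho/(2\theta)$. Expanding the squares, with $Q=Q(U,V)$, gives
$$Q(U-\nu a,V)+Q(U,V-\nu b)\le\big(2-2\nu+C\nu\sqrt Q/\theta+C\nu^2\big)Q .$$
This $C$ depends only on $\kappa$ and $\delta$. Fix $\nu$ and $c_0$ so that the right side is at most $(2-\nu)Q$ whenever $Q\le c_0\theta^2$.

By convexity, the same inequality with factor $2-\nu$ holds for $J-J(A,B)$. Define
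$$P=Q+\lambda\{J-J(A,B)\}+C_1\omega.$$
Whenever $Q(U,V)\le c_0\theta^2$, we therefore have
$$\min\{P(U-\nu a,V),P(U,V-\nu b)\}\le(1-\nu/2)P(U,V)+\nu C_1\omega/2. \tag{S.10}$$

*Step 3: transfer to the sample.* Sparsity gives $|U|_1-|A|_1\ge|a|_1-2\sqrt{s_1}\|a\|_F$. Also $|U|_{1,2}^2\ge\frac12|a|_{1,2}^2-|A|_{1,2}^2$. The analogous inequalities hold for $V$. With (S.7), they yield
$$J(U,V)-J(A,B)\ge\tfrac12J(a,b)-C\sqrt{\varrho d/T}-Cd/T .$$
Since $\varrho\le CQ$, taking $\lambda\ge1$ and $C_1\ge C\lambda^2$ gives
$$P\ge\tfrac12\{Q+\lambda J(a,b)+C_1\omega\}.$$

Let $\widehat P=F-F(A,B)+C_1\omega$. By Lemma S3 and $\tau\le\widehat\tau$, we have $|\widehat P-P|\le\eta\varrho+C_\eta J(a,b)+\omega$. Choose $\eta$ small, then $\lambda$ large, then $C_1$ large, so that
$$|\widehat P-P|\le\nu P/8,\qquad\text{and hence}\qquad Q\le4\widehat P. \tag{S.11}$$
Note that $(1+\nu/8)(1-\nu/2)\le(1-\nu/4)(1-\nu/8)$. For $Q(U,V)\le c_0\theta^2$, inequality (S.10) thus becomes
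$$\min\{\widehat P(U-\nu a,V),\widehat P(U,V-\nu b)\}\le(1-\nu/4)\widehat P(U,V)+\nu C_1\omega. \tag{S.12}$$

*Step 4: iteration.* List the half-steps as $z_1=(\widehat A^{(0)},\widehat B^{(1)})$, $z_2=(\widehat A^{(1)},\widehat B^{(1)})$, and so on. By monotonicity, (S.11) and (S.8),
$$\widehat P(z_j)\le\widehat P(\widehat A^{(0)},B)\le2P(\widehat A^{(0)},B)\le C\epsilon^2\theta^2 .$$
For small $\epsilon$, (S.11) shows that $Q(z_j)\le c_0\theta^2$ for every $j$.

The pair $z_j$ is already optimal in one block, and $z_{j+1}$ optimizes the other block. So $\widehat P(z_{j+1})$ is no larger than either term on the left of (S.12) at $z_j$. It follows that
$$\widehat P(z_j)\le C(1-\nu/4)^{j-1}\theta^2+4C_1\omega.$$
By (S.9) and (S.11),
$$\|\widehat\Phi^{(i)}-\Phi\|_F^2\le C(\omega+e^{-ci}\theta^2)\quad\text{on }\Omega_1 .$$

*Step 5: the remaining events.* On $\Omega\setminus\Omega_1$ the squared error is at most $C\theta^2\le C\epsilon^{-4}\omega$. Recall that $\mathbb E\omega\le Cd/T$.

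By Proposition 1(i) and Markov's inequality, $\mathbb P(\Omega^c)\le2x^{2p_2}$, where $x=C/(\epsilon^4T\tau^2)$. Choose $C_0$ so that $x\le1/2$. By (S.6) and the Cauchy–Schwarz inequality, $\Omega^c$ contributes at most
$$C\theta^2x^{p_2}\le C\epsilon^{-4}p_1p_22^{-p_2}/T\le C\epsilon^{-4}d/T .$$
Since $\epsilon$ depends only on $\kappa$ and $\delta$, the theorem follows. ∎

Exact minimization is unnecessary. Additive accuracy $\epsilon\sqrt{p_2}$ suffices in Algorithm 1. In Algorithm 2, accuracy $1/T$ suffices if updates that increase $F$ are rejected. This adds at most $1/T\le\omega$ to each comparison above.

### S5. Proof of Theorem 3.2

*Upper bound.* If $d_*/T\ge\theta^2$, use the zero estimator. Otherwise set $\ell_i=\log(ep_i^2/s_i)$ and $\widehat\tau=\tau$. Then $d_*\le TN$, so Lemma S3 applies.

Minimize $F$ globally over $\|U\|_2\le\kappa\tau$, $\|V\|_2\le\kappa$ and $\|V\|_F^2=p_2$. After aligning signs, (S.2) gives $\varrho\le8\gamma Q$ at the minimizer, so the derivation of (S.11) applies there. Since $(A,B)$ is feasible, $\widehat P\le C_1\omega$. Thus $\mathbb EQ\le4C_1\mathbb E\omega\le Cd_*/T$.

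*Lower bound.* We need a packing of sparse matrices with bounded operator norm. Fix $(p,s)=(p_i,s_i)$, and put
$$k=\min(\lfloor s/p\rfloor,\lfloor p/2\rfloor),\qquad w=\lfloor p/(2k)\rfloor,\qquad v=kw,\qquad\chi=\tfrac14k^2w\log(2w).$$
Then $p/4\le v\le p/2$ and $\chi\asymp s\log(ep^2/s)$.

Let $X$ be $k^{-1/2}$ times a $k\times k$ array of independent uniform signed permutation matrices of size $w$. Its rows and columns have unit length. Call $X$ good if $x'Xz\le3v$ for all sign vectors $x,z$. By Hoeffding's inequality, $X$ is good with probability at least $1-4^ve^{-9v/2}\ge1/2$.

Fix a realization $X^\circ$. Then $k\langle X,X^\circ\rangle$ is a sum of $k^2$ independent traces of uniform signed permutation matrices. The number of fixed points of a uniform permutation has factorial moments at most 1. Each trace therefore has moment generating function at most $\exp(\cosh\mu-1)$.

Take $\mu=\log(2w)$. Then $\cosh\mu-1=w-1+1/(4w)\le\frac12w\log(2w)$ for every integer $w\ge1$. Chernoff's bound gives
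$$\mathbb P(\|X-X^\circ\|_F^2\le v/2)=\mathbb P\big(k\langle X,X^\circ\rangle\ge\tfrac34k^2w\big)\le e^{-\chi}.$$
Take a maximal family of good matrices with pairwise distances greater than $\sqrt{v/2}$, containing some pair $\pm X$. Its size $M$ is at least $\max(2,e^\chi/2)$, so $\log M\ge\chi/2$.

Apply (F4) to each member, and set to zero the rows and columns of weight greater than $64/v$. At most $v/64$ rows and $v/64$ columns are affected. The resulting matrix $\tilde X$ satisfies
$$\|\tilde X\|_2\le384,\qquad\|\tilde X-X\|_F^2\le v/32.$$
These matrices remain $\sqrt{v/8}$-separated.

For $0<\alpha\le1/384$, let $C_X=\mathrm{diag}(\beta_XI_{p-v},\alpha\tilde X)$, where $\beta_X\in[1,\sqrt2]$ is chosen to make $\|C_X\|_F^2=p$. This matrix has at most $kp\le s$ nonzero entries, and $\|C_X\|_2\le\sqrt2$. The values $\beta_X$ differ by at most $\alpha^2$, so all squared pairwise distances are of order $\alpha^2p$.

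Take $(A,B)=(\tau C_X,I)$ if $i=1$, and $(A,B)=(\tau I,C_X)$ if $i=2$, with standard Gaussian noise. These models lie in $\mathcal P_\tau$ and have $\|\Phi\|_2^2\le1/2$. Any two of them satisfy $\|\Phi-\tilde\Phi\|_F^2\asymp\alpha^2\theta^2$.

The equation $\Gamma=I+\Phi\Gamma\Phi'$ shows that $\Gamma$ has eigenvalues in $[1,2]$, and that $\|\Gamma-\tilde\Gamma\|_F\le C\|\Phi-\tilde\Phi\|_F$. The Kullback–Leibler divergence between two of the models is therefore
$$\mathrm{KL}\big(\mathcal N(0,\Gamma),\mathcal N(0,\tilde\Gamma)\big)+\frac T2\mathrm{tr}\{(\Phi-\tilde\Phi)\Gamma(\Phi-\tilde\Phi)'\}\le CT\alpha^2\theta^2 .$$
Choose $\alpha^2=c\min\{1,\chi/(T\theta^2)\}$, so that this is at most $(\log M)/16$. Fano's inequality, or the two-point bound if $M=2$ (Tsybakov, 2009, Chapter 2), shows that every rule for identifying the model has maximal error probability at least a positive constant. The risk is thus at least $c\min(\theta^2,\chi/T)$. Taking the larger of the bounds for $i=1,2$ completes the proof. ∎

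### S6. Proof of Theorem 3.3

*Step 1: fixed points.* Let $w$ be a reduced word of length $l\ge1$ in two independent uniform permutations of $p$ points. Let $\mathrm{fix}(w)$ be its number of fixed points. We claim that
$$\|\mathrm{fix}(w)\|_{L^D}\le3Dl^2. \tag{S.13}$$
This is trivial if $p<2Dl$. Otherwise we use the path-exposure method of Broder and Shamir (1987).

The path of a point is the sequence obtained by applying the letters of $w$ in turn. Count the sequences of $D$ fixed points in which each point lies off the paths of its predecessors. A closed path has at most $l$ points, so there are at least $(\mathrm{fix}(w)-Dl)_+^D$ such sequences.

Reveal the paths one at a time. Since $w$ is reduced, every step of a new path reveals a new value of a permutation or its inverse, until the path first hits a point already visited. Each such value is uniform on at least $p/2$ points, of which at most $Dl$ have been visited. The path therefore closes with conditional probability at most $2Dl^2/p$. The expected count is at most $(2Dl^2)^D$, which proves (S.13).

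*Step 2: Hermite expansion.* Let $O=\Pi_2\otimes\Pi_1$. Given $O$, the stacked data have covariance $I+\Theta$. The diagonal blocks of $\Theta$ vanish, and $\Theta_{ut}=\tau^{|u-t|}O^{u-t}$ for $u\ne t$. Let $\tilde\Theta$ be an independent copy, and let $H_\alpha$ be the orthonormal Hermite polynomials.

The Hermite generating function shows that $\mathbb E_\Theta H_\alpha$ vanishes for odd $|\alpha|$. For even $|\alpha|$, it is a homogeneous polynomial in $\Theta$ of degree $|\alpha|/2$.

For small symmetric $\Theta,\tilde\Theta$, the two likelihood ratios have inner product $\det(I-\Theta\tilde\Theta)^{-1/2}$ in $L^2(\mathbb P_0)$. Parseval's identity and comparison of homogeneous parts give the polynomial identity
$$\sum_{|\alpha|=2j}\mathbb E_\Theta H_\alpha\,\mathbb E_{\tilde\Theta}H_\alpha=[z^j]\exp\Big(\sum_{k\ge1}\frac{z^kr_k}{2k}\Big),\qquad r_k=\mathrm{tr}(\Theta\tilde\Theta)^k,$$
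where $[z^j]$ extracts a coefficient. Consequently
$$\sup_{\deg f\le D}\frac{(\mathbb E_1f-\mathbb E_0f)^2}{\mathrm{Var}_0f}=\sum_{1\le|\alpha|\le D}(\mathbb E_1H_\alpha)^2=\sum_{1\le j\le D/2}\mathbb E\,[z^j]\exp\Big(\sum_{k\ge1}\frac{z^kr_k}{2k}\Big). \tag{S.14}$$

*Step 3: the traces.* Expand $r_k$ over a starting time and nonzero time increments $n_1,\dots,n_{2k}$. Put $l=\sum_j|n_j|$. Each term equals $\tau^l$ times the product of two independent fixed-point counts, one for the rows and one for the columns, of the reduced word $\pi^{n_1}\tilde\pi^{n_2}\cdots\tilde\pi^{n_{2k}}$.

Let $x=18\cdot64^2D^2T\tau^2$, and assume $x\le1/2$, so that $\tau\le1/32$. By (S.13) and $l^4\le16^l$,
$$\|r_k\|_{L^D}\le9(T+1)D^2\Big(\sum_{j\ne0}(16\tau)^{|j|}\Big)^{2k}\le18TD^2(64\tau)^{2k}\le x^k .$$
The coefficient of $z^j$ in (S.14) is a polynomial in the $r_k$ with nonnegative coefficients, and each monomial has at most $D$ factors. By Hölder's inequality, its mean is at most $[z^j](1-xz)^{-1/2}\le x^j$. Hence (S.14) is at most $2x$. ∎
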